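# Reconstructing Every Graph from Path Traces, up to O(kn) Edges

Claude

*Autonomous unpublished manuscript*

*Abstract*—A trace is the unordered vertex set of a path in a network. Different graphs can have the same traces, and this paper determines how large the ambiguity can be. For all $n\ge k\ge 3$, we prove that the complete set of $k$-vertex traces determines every $n$-vertex graph up to $O(kn)$ edges, and that this order is optimal. A vertex in a subgraph of minimum degree at least $30k$ can lose at most $3(k-2)$ neighbors and gain at most as many, which is optimal within a factor of three. We give an algorithm that attains error $O(kn)$ on every graph and runs in polynomial time for each fixed $k$. We then bound the distance between two graphs by the number of traces on which they disagree. Finally, when each trace is observed independently with probability $q$ and computation is unrestricted, we determine the minimax expected error up to absolute constant factors, for all $n$, $k$ and $q$.

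## I. INTRODUCTION

Measurements of communication and biological networks often reveal which nodes carried a signal without revealing the order in which they carried it [1], [2]. Gripon and Rabbat [1] formulated the combinatorial problem behind this situation: recover a graph from the unordered vertex sets, or *traces*, of its $k$-vertex paths. They noted that the problem is ill-posed, and for $k=3$ they characterized the graphs on which an algorithm based on co-occurrence counts is exact. They asked what happens for longer traces, and when only some of the traces are seen.

How much of an arbitrary network is lost when its paths are replaced by traces? We show that the loss is $O(k)$ edges per vertex on average, whatever the structure or density of the network. Two $n$-vertex graphs with the same $k$-vertex traces differ in at most $60kn$ edges, and an estimate with at most $34kn$ errors can be computed in time $n^{O(k^2)}$. Some graphs with equal traces differ in $kn/12$ or more edges, so the order $kn$ is optimal. In particular, if the average degree is much larger than $k$, the traces determine almost all of the edges. We also find the optimal order of the error when traces are missing at random. The estimator for that result is not claimed to be efficient.

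Earlier work concerns generative models or exact recovery. Rabbat, Figueiredo and Nowak [2] fit a random walk model to the traces. Bastide et al. [3] study reconstruction from the connected $k$-sets of a graph, which coincide with traces when $k=3$, and prove uniqueness for random graphs and within several graph classes. Qi [4] characterizes the graphs determined by their connected triples. Kluk, La and Piecyk [5] treat connected $k$-sets in triangle-free and bounded-degree graphs.

For connected $k$-sets, and hence for traces of size three, a linear bound on the ambiguity is immediate, because a vertex and any $k-1$ of its neighbors form a connected set. This argument fails for longer traces, since a star has no traces at all when $k\ge4$. The closest result for general $k$ that we know is the theorem of Erdős and Gallai [6]: a graph with no $k$-vertex path has at most $(k-2)n/2$ edges. It bounds the ambiguity of the empty graph. Our bound extends it, with a larger constant, to every graph.

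Section II states the problem and gives examples that limit what can be achieved. Section III presents the algorithm, and Section IV proves the guarantees for complete data. Section V treats corrupted and missing traces. Section VI lists open questions.

## II. APPROXIMATE RECONSTRUCTION FROM PATH TRACES

Graphs are finite, simple, undirected and labeled. Throughout, $n\ge k\ge3$, and $G$ and $H$ are graphs on a vertex set $V$ of size $n$. A *$k$-path* is a path with $k$ distinct vertices, and $\mathcal T_k(G)$ is the set of traces of the $k$-paths of $G$, without multiplicities. The traces of an induced subgraph $G[S]$ are exactly the traces of $G$ contained in $S$.

We write $N_G(v)$ for the neighborhood of $v$ and $\delta(G)$ for the minimum degree. The *$d$-core* of a graph is the largest vertex set, possibly empty, that induces minimum degree at least $d$. Two standard facts will be used repeatedly.

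- **(F1)** If $\delta(G)\ge k-1$, any path with fewer than $k$ vertices can be extended greedily, at a chosen end, to a $k$-path.
- **(F2)** If $K$ is the $d$-core of an $n$-vertex graph, at most $(d-1)(n-|K|)$ edges have an end outside $K$. This follows by repeatedly deleting vertices of degree less than $d$.

### A. Problem Statement

Let $\operatorname{dist}(G,H)=|E(G)\triangle E(H)|$.

*Problem:* From $V$ and $\mathcal T_k(G)$, with no other information about $G$, find a graph $\widehat G$ for which $\operatorname{dist}(G,\widehat G)$ is small.

### B. Examples

*Example 1.* A graph consisting of $\lfloor n/(k-1)\rfloor$ disjoint copies of $K_{k-1}$, with any remaining vertices isolated, has no traces. Neither does the empty graph. Their distance is at least $(k-2)n/4\ge kn/12$.

*Example 2.* Every $k$-set is a trace of $K_n$. This remains true after deleting $k-2$ edges at one vertex. Thus a vertex can lose $k-2$ neighbors undetected, however large the minimum degree is.

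*Example 3.* Let $k\ge4$ and $a=\lfloor k/2\rfloor-1$. The graph $K_{a,n-a}$ has minimum degree $a$ and no traces. A vertex of the $a$-core can therefore lose $n-a$ neighbors undetected.

*Example 4.* The algorithm of [1] weights each pair by the number of traces containing it, and orders each trace into a path of maximum weight. Take $k=4$ and $G=K_{a,2a}$ with $a\ge2$. A pair in the smaller side has weight $a(2a-1)$, an edge has weight $(a-1)(2a-1)$, and a pair in the larger side has weight $\binom a2$. Every maximum-weight ordering uses the pair from the smaller side, so the algorithm inserts $\Omega(n^2)$ false edges.

## III. NETWORK RECONSTRUCTION ALGORITHM

By Example 2, traces cannot always decide whether a single pair is an edge. We instead test a vertex $v$ against a set $U$ of $3k-5$ other vertices. The test only has to distinguish the case where $v$ is adjacent to all of $U$ from the case where it is adjacent to none of $U$. The following definitions refer only to a family $\mathcal T$ of traces.

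**Definition 1.** A set $P$ is *chained* if any two of its vertices are joined by a sequence of traces contained in $P$, in which consecutive traces intersect. A set $B$ is *$d$-robust* if, for every $x\in B$ and every $Y\subseteq B\setminus\{x\}$ with $|Y|<d$, some trace contained in $B\setminus Y$ contains $x$.

**Definition 2.** An *anchor* is a chained set of at most $8k^2$ vertices that contains either

i) a nonempty $k$-robust set, or

ii) a sequence of $2k^2$ distinct vertices in which every $k$ consecutive vertices form a trace.

An anchor will certify that a $k$-path starts at each of its vertices, in every graph with the given traces.

**Definition 3.** Let $v\notin U$ and $|U|=3k-5$. The pair $(v,U)$ is *accepted* if it has both of the following properties.

- *Insertion property:* every nonempty $M\subseteq U$ with $|M|\le k-1$ that is contained in a trace is contained in a trace that also contains $v$.
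- *Attachment property:* for every $u\in U$ and every anchor $P$ that meets $U\cup\{v\}$ and does not contain $u$, some trace contained in $P\cup\{u,v\}$ contains $u$.

A union of $d$-robust sets is $d$-robust, so there is a unique largest one. The algorithm has three stages.

**Stage 1:** Find the largest $27k$-robust set $W$, and discard all traces not contained in $W$.

**Stage 2:** Using the remaining traces, determine all accepted pairs $(v,U)$ with $U\cup\{v\}\subseteq W$. Call $S\subseteq W\setminus\{v\}$ *admissible* for $v$ if $(v,U)$ is accepted for every $(3k-5)$-subset $U$ of $S$.

**Stage 3:** For each $v\in W$, start with $S_v=\emptyset$. As long as a larger admissible set can be obtained by removing at most $3k-6$ vertices and adding at most $3k-5$, make such an exchange.

The output $\widehat G$ has vertex set $V$, and its edges are the pairs $uv$ with $v\in W$ and $u\in S_v$.

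The exchange step is borrowed from the sparse–dense partition algorithm of Feder, Hell, Klein and Motwani [7]. For $k=3$, Qi [4] approximates neighborhoods by maximal sets that pass a local test. Certifying connectivity by overlapping sets, and non-adjacency by isolating a vertex from a connected set, are ideas used in [3]–[5].

### A. Computational Complexity

Stage 1 starts from $V$ and repeatedly deletes a vertex that violates robustness in the current set. Such a vertex belongs to no $27k$-robust subset of the current set, so the process ends at $W$. It takes time $n^{O(k)}$. In Stage 2, exhaustive search lists the anchors and tests all pairs in time $n^{O(k^2)}$. Stage 3 makes at most $n$ exchanges per vertex, each found in time $n^{O(k)}$. The total is $n^{O(k^2)}$.

## IV. RECONSTRUCTION GUARANTEES FOR ARBITRARY GRAPHS

### A. Preliminaries

The first three lemmas translate Definitions 1 and 2 into properties of the graph. Note that a chained set always induces a connected subgraph.

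**Lemma 1.** *Let $J$ be a connected graph with a nonempty $(k-1)$-core. Then a $k$-path of $J$ starts at every vertex of $J$, and $V(J)$ is chained by the traces of $J$.*

*Proof:* Let $B$ be a component of the core. Given a vertex $x$, follow a shortest path from $x$ to $B$, and continue along a $k$-path inside $B$, using (F1). The resulting path has at least $k$ vertices, and its subpaths with $k$ vertices chain $x$ to $B$. The set $B$ is chained because each of its edges lies on a $k$-path inside $B$. ∎

**Lemma 2.** *If $B$ is $d$-robust for $\mathcal T_k(G)$, then $\delta(G[B])\ge d$. If $\delta(G[B])\ge d+k$, then $B$ is $d$-robust. Consequently, if a graph $F$ satisfies $\delta(F)\ge d+k$ and $\mathcal T_k(F)\subseteq\mathcal T_k(H)$, then $\delta(H[V(F)])\ge d$.*

*Proof:* If $x\in B$ has fewer than $d$ neighbors in $B$, taking $Y$ to be these neighbors violates robustness. If $\delta(G[B])\ge d+k$, deleting fewer than $d$ vertices leaves minimum degree at least $k$, and (F1) applies. For the last assertion, $V(F)$ is $d$-robust for $\mathcal T_k(F)$ and hence for $\mathcal T_k(H)$. ∎

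Call a graph *thick* if it has a nonempty subgraph with at least $4k$ times as many edges as vertices. By (F2), a thick graph has a nonempty $4k$-core.

**Lemma 3.** *Anchors for $\mathcal T_k(G)$ have the following properties.*

i) *If $P$ is an anchor, a $k$-path of $G[P]$ starts at every vertex of $P$.*

ii) *If $J$ is a connected thick subgraph of $G$, every vertex of $J$ belongs to an anchor contained in $V(J)$.*

*Proof:* i) The graph $G[P]$ is connected. If $P$ contains a nonempty $k$-robust set, apply Lemmas 2 and 1.

Otherwise, cut the sequence in Definition 2 into consecutive blocks $B_1,\dots,B_{2k}$ of size $k$. Each block is connected. Consecutive blocks are joined by an edge, because their union contains a trace that meets both. From $x\in P$, take a shortest path in $G[P]$ to the union of the blocks. Reversing the sequence if necessary, we may assume that this path ends in $B_i$ with $i\le k$. Continue it through $B_i,B_{i+1},\dots,B_{2k}$ in order. The result has at least $k$ vertices.

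ii) Fix $x\in V(J)$, put $L=2k^2$, and take a depth-first search tree of $J$ rooted at $x$. Every edge of $J$ joins a vertex to one of its ancestors. If a path from the root in the tree has $L$ vertices, its vertex set is an anchor. Assume that all such paths are shorter.

We claim that $J$ has a nonempty subgraph with at most $3L$ vertices and minimum degree at least $2k$. Suppose not. By (F2), any $s\le3L$ vertices span at most $(2k-1)s$ edges of $J$. Let $Q$ be a nonempty vertex set spanning at least $4k|Q|$ edges of $J$. We remove its vertices in batches.

While more than $L$ vertices of $Q$ remain, choose a deepest tree vertex $w$ whose subtree contains more than $L$ of them. Each child subtree of $w$ contains at most $L$ of them, and together the child subtrees contain at least $L$. We can therefore select child subtrees whose remaining vertices of $Q$ form a set $S$ with $L\le|S|\le2L$. Every remaining neighbor of a vertex of $S$ lies in $S$ or on the tree path from $x$ to $w$. Removing $S$ thus removes at most
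$$(2k-1)(|S|+L)\le(4k-2)|S|$$
edges. The final set of at most $L$ vertices spans at most $2k-1$ edges per vertex. Hence $Q$ spans at most $(4k-2)|Q|$ edges, a contradiction.

Let $B$ be the vertex set of a component of the subgraph given by the claim. Let $P$ consist of $B$ and the tree path from $x$ to a vertex of $B$. Then $|P|\le4L=8k^2$. The set $P$ is chained by Lemma 1, and $B$ is $k$-robust by Lemma 2. So $P$ is an anchor. ∎

The next two lemmas concern the insertion property. A vertex adjacent to all of $U$ can join two members of $U$ directly. A vertex adjacent to none of $U$ needs at least two further vertices to do so.

**Lemma 4.** *If $\delta(G)\ge k-1$ and $U\subseteq N_G(v)$, then $(v,U)$ has the insertion property.*

*Proof:* Let $M\subseteq U$, with $1\le|M|\le k-1$, lie on a $k$-path that avoids $v$. Choose a maximal nonempty subpath that avoids $M$. The one or two path vertices next to it belong to $M$, so it can be replaced by the single vertex $v$. This gives a path with at most $k$ vertices containing $M\cup\{v\}$. Extend it by (F1). ∎

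**Lemma 5.** *Suppose that $\delta(G)\ge k-1$, that $|U|=3k-5$, and that $v\notin U$ has no neighbor in $U$. If $(v,U)$ has the insertion property, then $U$ contains three pairwise non-adjacent vertices, any two of which have fewer than $k$ common neighbors.*

*Proof:* Call two distinct vertices *close* if they are adjacent or have at least $k$ common neighbors. Suppose that every three vertices of $U$ include a close pair. We first find a nonempty $U'\subseteq U$ with the following property.

$(*)$ If $M\subseteq U'$, $|M|\le k-2$, and $a,b\in M$ are not necessarily distinct, then some $u\in U'\setminus M$ is close to both $a$ and $b$.

If some vertex of $U$ fails to be close to $k-1$ other vertices of $U$, those $k-1$ vertices are pairwise close, and we take them as $U'$. Otherwise take $U'=U$. In that case at most $|M|+2(k-2)\le3k-6$ vertices are unsuitable as $u$, so $(*)$ holds.

Every vertex lies in a trace by (F1). By the insertion property, some trace contains $v$ and meets $U'$. Among the traces containing $v$, choose $T$ so that $M=T\cap U'$ is as large as possible. Then $M\neq\emptyset$. Also $|M|\le k-2$, because $T$ contains $v$ and a neighbor of $v$, and neither is in $U$.

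Take a path with trace $T$, and let $Q$ be its maximal subpath that contains $v$ and avoids $M$. There are two cases.

Suppose that $Q$ lies between two vertices $a,b\in M$. Neither end of $Q$ is $v$, so $Q$ has at least three vertices. Choose $u$ by $(*)$, and note that $u\notin T$. Delete $Q$, and join $a$ to $u$ and $u$ to $b$, each time by an edge or through an unused common neighbor. When such a neighbor is needed it exists, since fewer than $k$ vertices are in use. We have removed at least three vertices and added at most three.

Otherwise $Q$ contains an end of the path and is next to one vertex $a\in M$. Then $Q$ has at least two vertices. Choose $u$ by $(*)$ with $b=a$, delete $Q$, and join $a$ to $u$ in the same way. This adds at most two vertices.

In both cases $M\cup\{u\}$ lies on a path with at most $k$ vertices, and hence in a trace by (F1). Since $|M\cup\{u\}|\le k-1$, the insertion property gives a trace containing $M\cup\{u,v\}$. This contradicts the choice of $T$. ∎

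Lemma 5 produces three almost disjoint neighborhoods. The next lemma shows that one of them can be deleted while a thick component remains attached to $v$ or to one of the other two.

**Lemma 6.** *Let $\delta(F)\ge27k$ and $v\in V(F)$. Let $X_1,X_2,X_3\subseteq V(F)\setminus\{v\}$ have pairwise intersections of size less than $k$, and put $X=\{v\}\cup X_1\cup X_2\cup X_3$. Then, for some $i$, the graph $F-X_i$ has a thick component that meets $X$.*

*Proof:* Delete the fewer than $3k$ vertices that belong to two or more of the $X_i$, and let $C$ be the component of $v$ in what remains. Its minimum degree is at least $24k$, so it has at least $12k|V(C)|$ edges.

We assign to each edge of $C$ an index $i$ such that the edge lies in a component of $F-X_i$ that meets $X$. If the edge has an end in $X$, choose $i$ so that $X_i$ contains neither end. This is possible because each end belongs to at most one of the three sets. Otherwise, take a shortest path in $C$ from the edge to $X$. Only its last vertex is in $X$, and we choose $i$ so that $X_i$ does not contain that vertex.

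Some index $i$ is assigned to at least $4k|V(C)|$ edges. The graph formed by these edges has a thick component, which lies in a component of $F-X_i$ that meets $X$. ∎

### B. Main Results

We can now prove that the test of Definition 3 works.

**Proposition 1.** *Let $\delta(G)\ge27k$, $v\notin U$ and $|U|=3k-5$. If $v$ is adjacent to every vertex of $U$, then $(v,U)$ is accepted for $\mathcal T_k(G)$. If $v$ is adjacent to no vertex of $U$, then it is not accepted.*

*Proof:* Suppose that $U\subseteq N_G(v)$. Lemma 4 gives the insertion property. Let $u$ and $P$ be as in the attachment property. If $v\in P$, Lemma 3 i) gives a $k$-path in $G[P]$ starting at $v$, and we put $u$ in front of it. If $v\notin P$, take a $k$-path in $G[P]$ starting at a vertex of $P\cap U$, and put $u,v$ in front of it. In either case the first $k$ vertices form the required trace.

Now suppose that $v$ has no neighbor in $U$ and that the insertion property holds. Take $u_1,u_2,u_3$ from Lemma 5, and set $X_j=N_G(u_j)$. Lemma 6 gives an index $i$ and a thick component $J$ of $G-X_i$ that contains $v$ or meets some $X_j$ with $j\ne i$. In the latter case $J$ contains $u_j$, because $u_j\notin X_i$. So $J$ meets $U\cup\{v\}$. It does not contain $u_i$, which is isolated in $G-X_i$.

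By Lemma 3 ii), some anchor $P\subseteq V(J)$ meets $U\cup\{v\}$. The vertex $u_i$ has no neighbor in $P\cup\{v\}$, so the attachment property fails. ∎

**Theorem 1.** *Suppose that $\mathcal T_k(G)=\mathcal T_k(H)$. Every vertex $v$ in the $30k$-core of $G$ satisfies*
$$|N_G(v)\setminus N_H(v)|\le3(k-2),\qquad |N_H(v)\setminus N_G(v)|\le3(k-2). \tag{1}$$
*Moreover, $\operatorname{dist}(G,H)\le60kn$.*

*Proof:* Let $K$ be the $30k$-core of $G$, and let $v\in K$. By Lemma 2, both $G[K]$ and $H[K]$ have minimum degree at least $29k$. We use only this symmetric fact, so it suffices to prove the first inequality in (1).

Suppose that $U\subseteq N_G(v)\setminus N_H(v)$ has $3k-5$ elements. We claim that each $u\in U\setminus K$ has at least $28k$ neighbors in $K$ in the graph $H$. Otherwise, deleting these neighbors from $G[K]$ leaves a graph that contains $v$ and has minimum degree at least $k$. By (F1), $G$ then has a $k$-path that begins $u,v$ and avoids $N_H(u)$. Its trace is not a trace of $H$, which proves the claim.

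It follows that $\delta(H[K\cup U])\ge28k$, and Lemma 2 gives $\delta(G[K\cup U])\ge27k$. These two graphs have the same traces. Yet by Proposition 1, the pair $(v,U)$ is accepted for $G[K\cup U]$ and not for $H[K\cup U]$. This contradiction proves (1).

By (F2) and (1),
$$|E(G)\setminus E(H)|\le30k(n-|K|)+3k|K|\le30kn.$$
Exchanging $G$ and $H$ completes the proof. ∎

Example 1 shows that the order $kn$ is optimal. By Example 2, the bound $3(k-2)$ cannot be lowered below $k-2$. By Example 3, the core parameter must be linear in $k$.

**Theorem 2.** *For every graph $G$, the algorithm of Section III, given $V$ and $\mathcal T_k(G)$, runs in time $n^{O(k^2)}$ and returns a graph $\widehat G$ with $\operatorname{dist}(G,\widehat G)\le34kn$.*

*Proof:* The running time was established in Section III-A. By Lemma 2, $W$ contains the $28k$-core of $G$. By (F2), at most $28kn$ edges of $G$ have an end outside $W$.

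Fix $v\in W$. Lemma 2 gives $\delta(G[W])\ge27k$, so Proposition 1 applies to $G[W]$. Every subset of $N_G(v)\cap W$ is therefore admissible, and an admissible set contains at most $3k-6$ non-neighbors of $v$. Suppose that the final set $S_v$ omitted $3k-5$ vertices of $N_G(v)\cap W$. Adding them and removing all non-neighbors would give a larger admissible set, and Stage 3 would not have stopped. Hence
$$|S_v\triangle(N_G(v)\cap W)|\le6(k-2).$$
Every wrong pair inside $W$ is an error in at least one of the sets $S_v$. There are thus at most $6kn$ such pairs. ∎

## V. RECONSTRUCTION ERRORS WITH CORRUPTED OR MISSING TRACES

### A. Corrupted Traces

We next show that graphs which are far apart disagree on many traces. The proof uses random sampling and deletion, a standard route to supersaturation results of the kind studied in [8]. It needs a version of Theorem 1 that also locates a disagreement. Call a member of $\mathcal T_k(G)\triangle\mathcal T_k(H)$ a *discrepancy*.

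**Lemma 7.** *Let $F$ be a bipartite graph with parts $A$ and $Z$, such that $E(F)\subseteq E(G)\setminus E(H)$. If $F$ has a nonempty $27k$-core, then some discrepancy is contained in $A\cup Z$ and meets $A$.*

*Proof:* Restrict all three graphs to the core of $F$, so that $\delta(F)\ge27k$. Suppose that no discrepancy meets $A$. Every trace of $F$ meets $A$, so $\mathcal T_k(F)\subseteq\mathcal T_k(H)$. Lemma 2 gives $\delta(H)\ge k$.

Choose $v\in Z$ and $U\subseteq N_F(v)\subseteq A$ with $|U|=3k-5$. By Lemma 4, $(v,U)$ has the insertion property in $G$. This property involves only traces that meet $U$, so it holds in $H$ as well. Apply Lemma 5 to $H$ to obtain $u_1,u_2,u_3$, and set $X_j=N_H(u_j)$. None of $v,u_1,u_2,u_3$ belongs to any $X_j$. Apply Lemma 6 to $F$ to obtain $i$ and a thick component $J$ of $F-X_i$. Let $J^*$ be the component of $G-X_i$ that contains $J$.

We claim that $v\in V(J^*)$. If $v\notin V(J)$, then $J$ meets some $X_j$ with $j\neq i$. By Lemma 1, $V(J)$ is chained by traces of $F$, so $H[V(J)]$ is connected. By Lemma 2, applied to the $4k$-core of $J$, the graph $H[V(J)]$ has a nonempty $k$-core. Hence Lemma 1 applies to $H[V(J)\cup\{u_j\}]$ and gives a trace of that graph containing $u_j$. This trace meets $A$, so it is a trace of $G$. Therefore $u_j$ belongs to $J^*$, and so does its $G$-neighbor $v$.

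Since $u_i$ is adjacent to $v$ in $G$, it also belongs to $J^*$. By Lemma 1, some trace of $J^*$ contains $u_i$. This trace avoids $N_H(u_i)$, so it is a discrepancy that meets $A$, a contradiction. ∎

**Theorem 3.** *Let $C_0=4000$. For any graphs $G$ and $H$, with $t=|\mathcal T_k(G)\triangle\mathcal T_k(H)|$,*
$$\operatorname{dist}(G,H)\le C_0\,kn\,\max\Big\{1,\ (t/n)^{1/(k-1)}\Big\}. \tag{2}$$

*Proof:* Let $R$ be the graph with edge set $E(G)\setminus E(H)$, and let $m$ be its number of edges. By symmetry, it suffices to show that $m>2000kn$ implies
$$t\ge n\Big(\frac{m}{2000kn}\Big)^{k-1}. \tag{3}$$

Choose a nonempty induced subgraph $R'$ of $R$, with $n'$ vertices and $dn'$ edges, that maximizes $n'd^{k-1}$. Then
$$n'd^{k-1}\ge n(m/n)^{k-1}, \tag{4}$$
and so $d\ge m/n>2000k$. By maximality, deleting a vertex of $R'$ leaves at most
$$dn'(1-1/n')^{(k-2)/(k-1)}\le dn'(1-1/n')^{1/2}\le dn'-d/2$$
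edges. Thus $\delta(R')\ge d/2$.

Put $r=81k$ and $\rho=4r/d<1/2$. Independently place each vertex of $R'$ in $A$ with probability $\rho$, in $Z$ with probability $\rho$, and otherwise in neither. Let $A_0$ consist of the vertices of $A$ with at least $r$ neighbors in $Z$ in the graph $R'$. The number of such neighbors of a given vertex is binomial with mean $\mu\ge2r$, and is independent of where that vertex is placed. By Chebyshev's inequality, it is less than $r$ with probability at most $4/\mu\le1/4$. Hence $\mathbb E|A_0|\ge3\rho n'/4$.

Let $D$ count the discrepancies contained in $A\cup Z$, so that $\mathbb ED\le(2\rho)^kt$. From each of them that meets $A_0$, delete one vertex of $A_0$. Call the remaining set $A_1$. No discrepancy contained in $A_1\cup Z$ meets $A_1$. Apply Lemma 7 and (F2) to the edges of $R'$ between $A_1$ and $Z$. This gives
$$r|A_1|\le27k(|A_1|+|Z|),$$
that is, $|A_1|\le|Z|/2$. Therefore $D\ge|A_0|-|Z|/2$, and taking expectations gives $(2\rho)^kt\ge\rho n'/4$. Since $2\rho=648k/d$ and $8\le3^{k-1}$,
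$$t\ge\frac{n'}8\Big(\frac d{648k}\Big)^{k-1}\ge n'\Big(\frac d{2000k}\Big)^{k-1}.$$
Together with (4), this proves (3). ∎

Inequality (2) is tight up to an absolute constant at every scale. For an integer $d$ with $k\le d\le n$, compare the empty graph with $\lfloor n/d\rfloor$ disjoint copies of $K_d$. The distance is at least $n(d-1)/4$. Also $t\le n\binom{d-1}{k-1}$, so the right side of (2) is $O(nd)$.

Suppose now that an adversary inserts or deletes a total of $s$ sets in $\mathcal T_k(G)$. A graph whose trace set is nearest to the corrupted data has at most $2s$ discrepancies with $G$. Its error is therefore bounded by (2) with $t=2s$. In particular, the error remains $O(kn)$ when $s\le2^kn$.

### B. Missing Traces

Let each member of $\mathcal T_k(G)$ be observed independently with probability $q\in(0,1)$. Nothing indicates whether an unobserved set is a trace. Define the minimax error
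$$\mathcal R(n,k,q)=\inf_{\widehat G}\ \max_G\ \mathbb E\operatorname{dist}(G,\widehat G),$$
where the infimum is over all estimators and the maximum is over all graphs on $V$. Put $\lambda=-\ln(1-q)$, and let $d_*$ be the smallest real number $d\in[k,n]$ such that
$$\lambda\,(d/k)^{k-2}\ge\ln(n/d). \tag{5}$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n\ge k\ge3$ and $q\in(0,1)$,*
$$c\,nd_*\le\mathcal R(n,k,q)\le C\,nd_*.$$

*Proof:* For the upper bound, let $\widehat G$ have the fewest traces among the graphs whose traces include all observations. Put $b=12C_0$. Consider a graph $H$ at distance $m=xn$ from $G$, where $x\ge bC_0d_*$. By Theorem 3, its number $t$ of discrepancies with $G$ satisfies
$$t\ge n\Big(\frac{x}{C_0k}\Big)^{k-1}\ge\frac{m\,b^{k-2}}{C_0k}\Big(\frac{d_*}{k}\Big)^{k-2}\ge4m\Big(\frac{d_*}{k}\Big)^{k-2}.$$
The last step uses $b^{k-2}\ge b(k-2)\ge bk/3$.

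If $\widehat G=H$, then $H$ has no more traces than $G$. So at least $t/2$ traces of $G$ are not traces of $H$, and none of these was observed. By (5),
$$\mathbb P(\widehat G=H)\le e^{-\lambda t/2}\le(d_*/n)^{2m}.$$
At most $(en/(2x))^m\le(n/d_*)^m$ graphs are at distance $m$ from $G$. If there is one, then $d_*\le x\le n/2$. Hence $\mathbb P(\operatorname{dist}(G,\widehat G)=m)\le2^{-m}$ for every $m\ge bC_0nd_*$. The expected error is at most $bC_0nd_*+2$.

For the lower bound, Example 1 gives $\mathcal R\ge kn/24$. We may therefore assume that $d_*\ge10^4k$. Put
$$d=\lfloor d_*/10^4\rfloor,\qquad g=\lfloor n/(2d)\rfloor,\qquad m=d^2g.$$
Then $d\ge k$, $g\ge\max\{5000,\,n/(4d)\}$, and $m\ge dn/4$.

Split $V$ into two sides, each with at least $dg$ vertices, and mark $d$ disjoint groups of $g$ vertices in each side. Between every two groups on opposite sides, place an independent uniformly random perfect matching. The resulting graph $F$ has $m$ edges and maximum degree $d$. Let $G$ be its complement.

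Both sides are cliques in $G$, and two cliques joined by an edge have a spanning path. So a $k$-set fails to be a trace only if it meets both sides and all its pairs across the sides are edges of $F$. Such a set consists of an edge of $F$ and $k-2$ further $F$-neighbors of its ends. The number of non-traces is therefore at most
$$m\binom{2d}{k-2}\le m\,(17d/k)^{k-2}.$$

The Kullback–Leibler divergence of the observation law under $G$ from the observation law under $K_n$ is $\lambda$ times the number of non-traces. Its average bounds the mutual information $I$ between $G$ and the observations. Since $k\le300d<d_*$, inequality (5) fails at $300d$. Hence
$$I\le\lambda m\Big(\frac{17d}{k}\Big)^{k-2}\le\frac{17}{300}\,m\ln\frac{n}{300d}\le\frac{m\ln g}{16}. \tag{6}$$

Next fix any graph $F'$ on $V$. If an outcome $F$ is within distance $m/2$ of $F'$, then $F'$ has at most $3m/2$ edges and shares at least $m/2$ of them with $F$. There are at most $2^{3m/2}$ choices for the shared edges. An outcome is specified by $m$ choices of a partner, one for each marked vertex on the first side and each group on the second. The shared edges leave at most $m/2$ of these choices open, each with at most $g$ options. Using $g!\ge(g/e)^g$ and $g\ge5000$, we get
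$$\mathbb P\big(\operatorname{dist}(F,F')\le m/2\big)\le\frac{2^{3m/2}g^{m/2}}{(g!)^{d^2}}\le\Big(\frac{8e^2}{g}\Big)^{m/2}\le g^{-m/4}. \tag{7}$$
Complementation preserves distances, so the same bound holds for $G$.

We use the distance form of Fano's inequality [9]: for a uniformly distributed parameter, if every fixed guess succeeds with probability at most $p$, then every estimator succeeds with probability at most $(I+\ln2)/\ln(1/p)$. By (6) and (7), every estimator is within distance $m/2$ of $G$ with probability at most
$$\frac14+\frac{4\ln2}{m\ln g}\le\frac12.$$
Thus $\mathcal R\ge m/4\ge dn/16$, which is at least an absolute constant times $nd_*$. ∎

Two cases illustrate the theorem. For fixed $k$ and $\varepsilon>0$, and $n^{-(k-2)+\varepsilon}\le q\le1/2$, it gives
$$\mathcal R(n,k,q)=\Theta\Big(n\,\big(q^{-1}\ln n\big)^{1/(k-2)}\Big).$$
For arbitrary $k$, the condition $q\ge2^{2-k}\ln n$ implies $d_*\le2k$. A random fraction $q$ of the traces then gives the same order of worst-case error as the complete set.

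## VI. DISCUSSION

Theorems 1–4 determine the order of the worst-case ambiguity of path traces, but we have not optimized the constants. We do not know whether $\mathcal T_k(G)=\mathcal T_k(H)$ always implies $|E(G)\setminus E(H)|\le(k-2)n/2$. This would contain the Erdős–Gallai theorem with its exact constant, and it would also be tight for $G=K_{k+1}$ and $H$ a spanning cycle.

Two algorithmic questions remain. The exponent $O(k^2)$ in Theorem 2 comes from the size of the anchors, and anchors of size $O(k)$ would reduce it to $O(k)$. The estimators of Section V search over all graphs, and it is open whether their error rates can be attained in polynomial time for fixed $k$.

### REFERENCES

[1] V. Gripon and M. Rabbat, "Reconstructing a graph from path traces," arXiv:1301.6916, 2013.

[2] M. Rabbat, M. Figueiredo, and R. Nowak, "Network inference from co-occurrences," *IEEE Trans. Inf. Theory*, vol. 54, no. 9, pp. 4053–4068, 2008.

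[3] P. Bastide, L. Cook, J. Erickson, C. Groenland, M. van Kreveld, I. Mannens, and J. L. Vermeulen, "Reconstructing graphs from connected triples," in *Proc. WG*, 2023, arXiv:2303.06609.

[4] Y. Qi, "Graph reconstruction from connected triples," arXiv:2309.10113, 2023.

[5] K. Kluk, H. La, and M. Piecyk, "Graph reconstruction with connectivity queries," arXiv:2407.07500, 2024.

[6] P. Erdős and T. Gallai, "On maximal paths and circuits of graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 337–356, 1959.

[7] T. Feder, P. Hell, S. Klein, and R. Motwani, "List partitions," *SIAM J. Discrete Math.*, vol. 16, no. 3, pp. 449–478, 2003.

[8] P. Erdős and M. Simonovits, "Supersaturated graphs and hypergraphs," *Combinatorica*, vol. 3, no. 2, pp. 181–192, 1983.

[9] J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.
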